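# Differentially Private Learning from Transition Counts: Forgetting the Order Costs the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition counts of a Markov chain are a sufficient statistic, and item-level private estimators of the transition matrix are built on them. We ask whether the counts remain sufficient under item-level differential privacy. They do not, and the loss is the mixing time. Let $\tau$ be the inverse pseudo-spectral gap. For $\varepsilon$ up to about $1/\tau$, every private algorithm, for any task, can be privately simulated from the counts of a trajectory that is longer by a factor $\tilde O(\tau)$, plus a coverage term. The proof is a privacy amplification theorem for random Euler tours. The factor $\tau$ is necessary: we determine, up to logarithms, the sample complexity of privately learning all powers of the transition matrix, and counts inflate its privacy term by this factor. For slightly larger $\varepsilon$, the gap can be exponential.

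## 1. Introduction

A trajectory is commonly summarized by how often each transition occurs, as in a bigram table or an origin–destination matrix. For a Markov chain this loses nothing, because the first state and the counts determine the likelihood. Private methods take the same route. Gupta, Guzmán and Ullah (2026), henceforth GGU, add noise to the counts. They prove that this has a near-optimal privacy cost for estimating the transition matrix under *item-level* differential privacy (DP), which protects one observation.

For independent observations, the histogram stays sufficient under DP: one can list its entries in random order and run any private algorithm on the list. This argument does not carry over to trajectories. Consider a two-state chain that rarely switches. Altering one observation inside a long run creates two switches. An analyst who sees the order can discount this blip, while the counts record it as they would a real excursion. We therefore ask:

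> *How much longer must the trajectory be if an item-level private algorithm may look only at the transition counts?*

We call such an algorithm *count-based*. Our bounds involve the number of states $S$, the minimum stationary probability $\pi_{\min}$, and $\tau=1/\gamma_{ps}$, which equals the mixing time up to a factor $O(\log(1/\pi_{\min}))$.

| Task | All private algorithms | Count-based private algorithms |
|---|---|---|
| Any task, $\varepsilon\le 1/\tilde\Theta(\tau)$ (Thm. 1) | $n$ | $\tilde O\big(\tau n+\frac{\tau}{\pi_{\min}\varepsilon}\big)$ |
| Learning all powers $P^t$ to error $\alpha$ (Thms. 2, 3) | $\tilde\Theta\big(\frac{S\tau}{\pi_{\min}\alpha^2}+\frac{S}{\pi_{\min}\alpha\varepsilon}\big)$ | $\tilde\Theta\big(\frac{S\tau}{\pi_{\min}\alpha^2}+\frac{S\tau}{\pi_{\min}\alpha\varepsilon}\big)$ |
| Naming a possible transition, $\frac{\log S}{\tau}\lesssim\varepsilon\lesssim\frac1{\log S}$ (Thm. 4) | $O(\tau)$ | $\Omega(S^2\tau/\varepsilon)$ |

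*Table 1: Trajectory length with and without access to the order. Tildes hide polylogarithmic factors.*

**Our contributions.**

- **A general simulation from counts.** Any $\varepsilon_0$-private algorithm that uses $n$ steps, with $\varepsilon_0\le1/\tilde\Theta(\tau)$, can be simulated at privacy level $\varepsilon$ from the counts of about $(\tau\varepsilon_0/\varepsilon)\,n$ steps. The factor $\tau$ can be paid either in data or in privacy, and this trade-off is optimal up to logarithms.

- **Tight rates for learning all horizons.** GGU show that the privacy cost of learning $P$ is $S/(\pi_{\min}\alpha\varepsilon)$. We show that the same privacy cost suffices for every power of $P$ at once, provided the algorithm uses the order. Their estimator pays $\tau$ times more, and so does every count-based one.

- **A threshold.** Once $\varepsilon$ exceeds $1/\tau$ by a logarithmic factor, the simulation is impossible. We give a task that takes $O(\log^2S)$ steps with the order and $\Omega(S^2)$ without it.

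### 1.1 Overview of techniques

**Simulation from counts.** We view the counts as a directed multigraph, draw a random Euler tour, and pass a segment of it to the given algorithm. The difficulty is that changing one edge reroutes everything that follows it. We therefore compare probabilities directly instead of coupling tours. The probability of a segment is a sampling-without-replacement weight times a determinant. Adding an edge barely changes the determinant. Its effect on the weight is described by an exact identity, whose terms can be matched by resampling a window of about one mixing time.

**Separations.** In our hard chains, each state carries a sign that alternates at every step. Reversing the signs along a run changes about $\tau$ observations, but it amounts to shifting the run by one step. We show that a count-based algorithm must treat this shift as at most six substitutions.

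### 1.2 Related Work

The closest work is GGU, whose model and privacy notion we use. Its non-private counterpart is due to Wolfer and Kontorovich (2021). Fallin et al. (2023) and Benvenuti et al. (2026) privatize given or empirical transition matrices. These works do not ask what is lost by discarding the order.

Restricting a private algorithm to an aggregate is known to hurt in other settings. Liu et al. (2020) show this for pooled counts under user-level privacy, and Schmutte and Yoder (2022) for mechanisms that see only a population statistic.

Theorem 1 is a Markov analogue of amplification by subsampling (Kasiviswanathan et al., 2011; Balle et al., 2018). Subsampling of time series was studied by Koga et al. (2022) and Schuchardt et al. (2025), whose mechanisms read the ordered data. Resampling a sequence with given transition counts is classical (Whittle, 1955; Kandel et al., 1996). To our knowledge, its privacy has not been analyzed.

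### 1.3 Preliminaries

A trajectory of length $T$ is $x=(x_0,\dots,x_T)\in[S]^{T+1}$, and $K(x)_{ij}$ is its number of transitions from $i$ to $j$. We work with one trajectory. Two trajectories are *neighbors* if they differ in one position. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in V]\le e^\varepsilon\Pr[\mathcal M(x')\in V]+\delta$ for all neighbors $x,x'$ and all events $V$. It is *count-based* if the law of $\mathcal M(x)$ depends only on $(x_0,K(x))$.

For a positive probability vector $\sigma$, write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$ and its operator norm. Let $\Pi_\sigma=\mathbf 1\sigma$ and $\operatorname{sd}_\sigma(g)=\min_{c\in\mathbb R}\|g-c\|_\sigma$. The pseudo-spectral gap of a chain $P$ with stationary law $\pi$ is
$$\gamma_{ps}(P)=\max_{k\ge1}\,\big(1-\|P^k-\Pi_\pi\|_\pi^2\big)/k .$$
For a matrix $H$, let $H_i$ be its $i$th row sum, $|H|=\sum_{ij}|H_{ij}|$, and $P_H=(H_{ij}/H_i)$.

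**Problem formulation.** Let $\mathcal C$ be the class of ergodic chains on $S\ge2$ states with $\min_i\pi_i\ge\pi_{\min}$ and $\gamma_{ps}\ge1/\tau$. The initial distribution is arbitrary. Let $\rho(P,Q)$ be the largest $\ell_1$ distance between corresponding rows, as in GGU. Its all-horizon version is
$$\rho_\infty(P,Q)=\sup_{t\ge1}\rho(P^t,Q^t).$$

## 2. Simulating Private Algorithms from Transition Counts

**The simulator.** Close the input trajectory into a cycle, and test privately that its empirical chain covers all states and mixes quickly. Then draw a uniformly random cyclic sequence with the same counts, and run the given algorithm on its first $n$ steps.

**Theorem 1** (Complete version in Theorems B.6 and B.7). *Let $\mathcal M$ be $(\varepsilon_0,\delta_0)$-DP on trajectories of length $n$, with $\delta_0\le\varepsilon_0$. Let $L=\Theta\big(\tau\log\frac1{\pi_{\min}\varepsilon_0}\big)$ and $\zeta\in(0,1)$. Suppose that $\varepsilon\le L\varepsilon_0\le1$ and*
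$$m\gtrsim\frac{L\varepsilon_0}{\varepsilon}\,n+\frac{L\log(2/(\pi_{\min}\zeta))}{\pi_{\min}\min\{\varepsilon,\varepsilon_0\}}.$$
*Then the simulator on $m$ observations is count-based and $(\varepsilon,\ \delta_0\varepsilon/\varepsilon_0+\zeta)$-DP. For every $P\in\mathcal C$, its output is within total variation $\zeta+(n+L)/m$ of the output of $\mathcal M$ on a stationary trajectory of $P$.*

Taking $\varepsilon=\varepsilon_0$ keeps the privacy level and multiplies $n$ by $O(L)$. Taking $\varepsilon=L\varepsilon_0$ multiplies $n$ by a constant. Taking $\varepsilon<\varepsilon_0$ amplifies privacy. The condition $L\varepsilon_0\le1$ says that $\mathcal M$ protects a whole mixing window, which is the scale needed to hide a state from its correlated neighbors (Song et al., 2017).

**Proof sketch.** By classical sufficiency, the resampled cycle is distributed as a random rotation of the input. This gives utility. For privacy, add one edge to the multigraph. It affects a share of about $n/m$ of the segments. The unused edges still form a rapidly mixing graph, so an affected segment can be repaired within $O(L)$ steps, at a cost of $O(L\varepsilon_0)$ by group privacy. The resulting loss is $O(L\varepsilon_0n/m)$. ∎

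## 3. Learning All Horizons under Item-Level Privacy

A fitted chain is often used to forecast many steps ahead, which calls for the loss $\rho_\infty$. Applying GGU's guarantee at accuracy about $\alpha/\tau$ gives length $\tilde O\big(\frac{S\tau^2}{\pi_{\min}\alpha^2}+\frac{S\tau}{\pi_{\min}\alpha\varepsilon}\big)$. Both terms can be improved by a factor $\tau$, and only the second improvement needs the order.

**Theorem 2** (Proof in Appendix C.1). *For $\alpha,f,\varepsilon\in(0,1)$, there is an $\varepsilon$-DP estimator that achieves $\rho_\infty(\widehat P,P)\le\alpha$ with probability $1-f$, for every $P\in\mathcal C$, with*
$$T=\tilde O\Big(\frac{S\tau}{\pi_{\min}\alpha^2}+\frac{S}{\pi_{\min}\alpha\varepsilon}\Big).$$
*GGU's count-based estimator does so with $T=\tilde O\big(\frac{S\tau}{\pi_{\min}\alpha^2}+\frac{S\tau}{\pi_{\min}\alpha\varepsilon}\big)$.*

**Proof sketch.** The counts of pairs $(x_s,x_{s+t})$ have constant sensitivity at every lag $t$. We release them at dyadic lags and fit one matrix to all of them. Any horizon up to the mixing time is a sum of logarithmically many such lags. For GGU's estimator, the noise accumulates linearly in the horizon and the sampling error only as its square root. ∎

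**Theorem 3** (Proof in Appendix C.2). *Let $S\ge4$ be even, $\pi_{\min}\le1/S$, $\tau\ge4$, $\alpha\le1/480$ and $\delta\le\varepsilon\le1$. Suppose an $(\varepsilon,\delta)$-DP estimator achieves $\rho_\infty(\widehat P,P)\le\alpha$ with probability $3/4$ on stationary trajectories of every $P\in\mathcal C$. Then*
$$T=\Omega\Big(\frac{S\tau}{\pi_{\min}\alpha^2}+\frac{S}{\pi_{\min}\alpha\varepsilon}\Big).$$
*If the estimator is count-based, then also $T=\Omega\big(\frac{S\tau}{\pi_{\min}\alpha\varepsilon}\big)$.*

**Proof sketch.** We hide $\Theta(S)$ bits in the signs with which the chain leaves a rare pair of states. Changing one bit reverses about $T\pi_{\min}\alpha/(S\tau)$ runs. Each run is worth $\tau$ substitutions to a general algorithm and six to a count-based one. Detecting the bit takes $\Omega(1/\varepsilon)$ substitutions. ∎

These bounds show that the leading term of Theorem 1 is optimal throughout its range. For constant $\alpha$ and $L\varepsilon_0\le1$, Theorem 2 gives an $\varepsilon_0$-DP algorithm with $n=\tilde O(S/(\pi_{\min}\varepsilon_0))$. By Theorem 3, any accurate count-based $(\varepsilon,\delta)$-DP simulation of it, with $\delta\le\varepsilon$, needs $\tilde\Omega(\tau\varepsilon_0n/\varepsilon)$ observations. The separation also holds for the one-step loss $\rho$ on a subfamily of $\mathcal C$ (Remark C.2).

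## 4. An Exponential Separation above the Threshold

**Theorem 4** (Proof in Appendix D). *There is a universal $c>0$ such that the following holds. Let $S$ be a multiple of 4, and suppose that $\frac{\log S}{c\tau}\le\varepsilon\le\frac{c}{\log S}$ and $\delta\le c\varepsilon/S^2$. There is a task on a subfamily of $\mathcal C$, with $\pi_{\min}=1/S$, that an $\varepsilon$-DP algorithm solves with probability $0.9$ from $T=O(\tau)$ steps. Every count-based $(\varepsilon,\delta)$-DP algorithm needs $T=\Omega(S^2\tau/\varepsilon)$ to solve it with probability $3/4$.*

**Proof sketch.** The task is to name a transition of positive probability between two given sets of states. Runs are long enough that each can be identified privately, so a single observed jump can be reported. In the counts, that jump is hidden until it has occurred about $1/\varepsilon$ times. ∎

For $\varepsilon\asymp1/\log S$ and $\tau\asymp\log^2S$, the two lengths are $O(\log^2S)$ and $\Omega(S^2)$. The conclusion of Theorem 1 would give $\tilde O(S)$. Its hypothesis $L\varepsilon_0\le1$ is therefore necessary up to logarithms.

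## 5. Conclusion and Open Problems

Under item-level privacy, the order of a trajectory is worth a factor of the mixing time when $\varepsilon\tau$ is small, and it can be worth exponentially more otherwise. Three questions remain.

- **The critical window.** We do not know the worst-case gap for $\varepsilon$ between $1/L$ and $(\log S)/\tau$.
- **The coverage term.** We have not shown that the additive term in Theorem 1 is optimal.
- **Many short trajectories.** Counts pooled over trajectories of a fixed short length do not correspond to one Euler tour, so they need a different simulator.

# Appendix

## A. Auxiliary Lemmas and Results

**Lemma A.1.** *Let $P\in\mathcal C$ have stationary law $\pi$.*

*(a) $\|P^t-\Pi_\pi\|_\pi\le e^{(1-t/\tau)/2}$. Hence every row of $P^t$ is within $e^{(1-t/\tau)/2}/\pi_{\min}$ of $\pi$ in $\ell_1$.*

*(b) Let $m\ge\tau$. From any start, every state $i$ occurs between $m\pi_i/2$ and $3m\pi_i/2$ times in the first $m$ observations, except with probability $2S\pi_{\min}^{-1}e^{-m\pi_{\min}/(104\tau)}$.*

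*Proof.* (a) Some $k\le\tau$ has $\|P^k-\Pi_\pi\|_\pi^2\le1-k/\tau$. Apply this $\lfloor t/k\rfloor$ times.

(b) For a stationary chain, the Bernstein inequality of Paulin (2015) bounds the probability that the number of visits to $i$ deviates from $m\pi_i$ by at least $t$ by
$$2\exp\Big(-\frac{t^2/\tau}{8(m+\tau)\pi_i+20t}\Big).$$
Take $t=m\pi_i/2$. Any initial law is at most $\pi/\pi_{\min}$ pointwise. ∎

We regard a nonnegative integer matrix as a directed multigraph with labelled edges. A *trail* is a walk with no repeated edge. Let $R_z(H)$ be the determinant of $I-P_H$ with row and column $z$ deleted.

**Lemma A.2** (BEST and matrix-tree theorems; van Aardenne-Ehrenfest and de Bruijn, 1951). *Suppose that $H$ has no zero row and that its out-degrees minus its in-degrees equal $\mathbf e_y-\mathbf e_z$. For a trail from $y$ to $z$ that uses all edges, record the order in which it uses the edges leaving each vertex. This is a bijection onto the orderings whose last edges at the vertices $i\ne z$ form a spanning tree directed to $z$. The number of such trails is $R_z(H)\prod_iH_i!$.*

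**Lemma A.3.** *Let $Q$ be a stochastic matrix with stationary law $\sigma$, and let $m\min_i\sigma_i\ge d$. At each step $t$, the past determines a state $i_t$, a distribution $p_t\le2Q(i_t,\cdot)$ and a weight $|c_t|\le2/(m\sigma_{i_t})$, and then $j_t\sim p_t$ is drawn. Suppose each state $i$ has at most $2m\sigma_i$ steps of nonzero weight. Then for $0<\xi\le1$,*
$$\Pr\Big[\sup_s\Big\|\sum_{t\le s}c_t\,\mathbf e_{i_t}(\mathbf e_{j_t}-p_t)^\top\Big\|_\sigma\ge\xi\Big]\le2Se^{-d\xi^2/34}.$$

*Proof.* Consider an $S\times S$ matrix martingale with increments $\|Z_t\|_2\le R$, and suppose the predictable sums $\sum\mathbb E_{t-1}Z_tZ_t^\top$ and $\sum\mathbb E_{t-1}Z_t^\top Z_t$ have norm at most $v$. By Tropp (2011, Corollary 1.3), it ever reaches norm $\xi$ with probability at most $2S\exp\big(-\frac{\xi^2/2}{v+R\xi/3}\big)$.

Let $Z_t$ be our increments conjugated by $\operatorname{diag}(\sigma)^{1/2}$. Then $R\le3/d$. The first predictable sum is diagonal with entries at most $8/d$. The second is dominated by a diagonal matrix with entries $\frac{16}m\sum_iQ_{ij}/\sigma_j$. These are at most $16/d$ because $\sigma Q=\sigma$. ∎

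## B. Complete Statement and Proof of Theorem 1

Let $\mathcal M$ be $(\varepsilon_0,\delta_0)$-DP on $[S]^{n+1}$, with $\delta_0\le\varepsilon_0\le1$, and let $\zeta\in(0,1)$. Put
$$h=\lceil8\tau\rceil,\qquad L=h\Big\lceil\log_3\frac{400}{\pi_{\min}\varepsilon_0}\Big\rceil,\qquad\Lambda=\log\frac2{\pi_{\min}\zeta},\qquad d=\Big\lceil\frac{m\pi_{\min}}4\Big\rceil.$$
Throughout this appendix we assume
$$0<\varepsilon\le L\varepsilon_0\le1,\qquad m\ge C\Big(\frac{L\varepsilon_0}\varepsilon n+\frac{L\Lambda}{\pi_{\min}\min\{\varepsilon,\varepsilon_0\}}\Big).\tag{1}$$
Let $\theta=c\,\varepsilon/(L\varepsilon_0)$. We choose the universal constant $c$ small and then $C$ large. Constants in $O(\cdot)$ depend on neither. By (1),
$$d\ge\tfrac C4\Lambda\max\{L^2,\,L/\varepsilon,\,L/\varepsilon_0\},\qquad\theta d\ge\tfrac{cC}4\Lambda L,\qquad\theta m\ge cCn.\tag{2}$$

For $x=(x_0,\dots,x_{m-1})$, let $K$ be its *cyclic* count matrix, which includes the transition $x_{m-1}\to x_0$. It is determined by $(x_0,K(x))$, and $\sigma=(K_i/m)_i$ is stationary for $P_K$. Call $K$ *regular* if
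$$\min_iK_i\ge d\qquad\text{and}\qquad u(K):=\|P_K^h-\Pi_\sigma\|_\sigma\le1/4.$$
For regular $K$, define the score $s(K)=\min\{\min_iK_i-d,\ \frac d{7h}(\frac14-u(K))\}$. Otherwise let $s(K)=0$.

**Algorithm 1 (Simulation from counts).**

1. If $s(K)+\operatorname{Lap}(2/\varepsilon)\le1+\frac2\varepsilon\log\frac1\zeta$, output $\bot$.
2. Otherwise draw $y\in[S]^m$ uniformly among the sequences with cyclic count matrix $K$.
3. Output $\mathcal M(y_0,\dots,y_n)$.

Step 1 is propose-test-release (Dwork and Lei, 2009). Step 2 takes expected polynomial time (Kandel et al., 1996).

### B.1 The graph of unused edges

Fix a regular $K$. Write $G-w$ for a multigraph $G$ with the edges of $w$ removed, and $v_i(w)$ for the number of those edges that leave $i$.

The *urn walk* on $G$ follows a uniformly random unused outgoing edge at each step. It begins with a given trail $w$ with probability
$$\operatorname{wt}_G(w)=\prod_i\frac{(G_i-v_i(w))!}{G_i!}.$$
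We use this formula for any set of edges. For disjoint sets, $\operatorname{wt}_G(U\cup W)=\operatorname{wt}_G(U)\operatorname{wt}_{G-U}(W)$.

Every sequence in Step 2 has the same number of edge labellings. So $y$ is the state sequence of a uniformly random Euler tour of $K$ with a distinguished first edge. By Lemma A.2, if $w$ is a trail from $z$ and $K-w$ has no zero row, the tour begins with $w$ with probability
$$\mathbb P_K(w)=\operatorname{wt}_K(w)\,R_z(K-w)/Z_K,\tag{3}$$
where $Z_K$ depends only on $K$.

Call a state sequence $y$ of any length *good* if
$$K(y)\le K\text{ entrywise},\qquad v_i(y)\le\theta K_i\text{ for all }i,\qquad\|P_{K-y}-P_K\|_\sigma\le\frac1{40h}.$$
Call a nonnegative integer matrix $H$ *tame* if $|H-(K-y)|\le100L$ for some good $y$.

**Lemma B.1.** *If $H$ is tame, then $K_i/2\le H_i\le2K_i$. Moreover, $P_H$ has a stationary law $\pi^H$ with $\sigma/5\le\pi^H\le5\sigma$, and*
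$$|P_H^t(i,j)/\pi^H_j-1|\le\varepsilon_0/10\quad\text{for all }i,j\text{ and all }t\ge L.$$

*Proof.* The bounds on $H_i$ follow from (2). Row $i$ of $P_H-P_{K-y}$ has $\ell_1$ norm at most $4/K_i$ times that of row $i$ of $H-(K-y)$. Also $\|\mathbf e_i\mathbf e_j^\top\|_\sigma=\sqrt{K_i/K_j}\le K_i/d$. Hence
$$\|P_H-P_K\|_\sigma\le\frac1{40h}+\frac{400L}d\le\frac1{20h}.$$
Since $\|P_K\|_\sigma=1$, this gives $\|P_H^h-\Pi_\sigma\|_\sigma\le\frac14+e^{1/20}-1\le\frac13$. So $P_H^h$ contracts $\operatorname{sd}_\sigma$ by a factor 3.

Apply this $L/h$ times to the indicator of $j$, and use $\min_i\sigma_i\ge\pi_{\min}/4$. The entries of column $j$ of $P_H^L$ then lie in an interval of length at most $8\cdot3^{-L/h}\sigma_j/\pi_{\min}\le\varepsilon_0\sigma_j/50$. This interval contains every average of the column. In particular it contains $\pi^H_j$, and $P_H^t(i,j)$ for $t\ge L$.

It also contains $(\nu P_H^L)_j$, where $\nu_i=H_i/|H|\in[\sigma_i/4,4\sigma_i]$. The in-degree of $i$ in $H$ differs from $H_i$ by at most $100L+1\le H_i/(50L)$. So $\nu P_H$ lies between $(1\pm\frac1{50L})\nu$, and $0.98\nu\le\nu P_H^L\le1.03\nu$. Both claims follow. ∎

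**Lemma B.2.** *Let $H$ be tame and $\ell\in\{4L-1,4L\}$. From any state $i$, the urn walk on $H$ is at $j$ after $\ell$ steps with probability $\pi_j^H\,e^{\pm O(\varepsilon_0+L^2/d)}$.*

*Proof.* Let $b=\min_iH_i\ge d/2$. The ordinary random walk gives a labelled trail $w$ the probability $\prod_iH_i^{-v_i(w)}$. The weight $\operatorname{wt}_H(w)$ is between $1$ and $(1-\ell/b)^{-\ell}$ times this. By Lemma B.1, it remains to bound the probability that the ordinary walk repeats an edge and ends at $j$.

For two fixed steps, this probability is
$$\sum_{\text{edges }a\to a'}P_H^{r_1}(i,a)\,\frac1{H_a}\,P_H^{r_2}(a',a)\,\frac1{H_a}\,P_H^{r_3}(a',j),\qquad r_1+r_2+r_3=\ell-2\ge3L.$$
If $r_3\ge L$, use $P_H^{r_3}(a',j)\le2\pi_j^H$ and $P_H^{r_2}(a',a)/H_a\le1/b$. Otherwise $P_H^{r_1}(i,a)P_H^{r_2}(a',a)\le2\pi_a^H$, and we use stationarity. In both cases the sum is at most $2\pi_j^H/b$. Summing over pairs of steps gives $O(L^2/d)\,\pi_j^H$. ∎

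**Lemma B.3.** *If $H$ is tame and $e$ is a new edge, then $R_z(H+e)=R_z(H)\,e^{\pm O(L/d)}$ for every $z$.*

*Proof.* Let $e$ go from $a$ to $b$. If $a=z$, nothing changes. Otherwise let $g(i)$ be the expected number of visits to $a$ before the hitting time $T_z$ of $z$, for the chain $P_H$ started at $i$. The matrix determinant lemma, applied to $\operatorname{diag}(H_i)-H$ with $z$ deleted, gives
$$\frac{R_z(H+e)}{R_z(H)}=\frac{H_a}{H_a+1}\Big(1+\frac{g(a)-g(b)}{H_a}\Big).$$
Here $0\le g(b)\le g(a)$. By Lemma B.1, $\mathbb E_aT_z\le2L/\pi_z^H$, and
$$g(a)\le L+\sum_{t\ge L}2\pi_a^H\,\Pr\nolimits_a[T_z>t-L]\le L+100LK_a/K_z.$$
Thus $g(a)/H_a=O(L/d)$. ∎

**Lemma B.4.** *Under $\mathbb P_K$, the segment $(y_0,\dots,y_n)$ is good with probability at least $1-\zeta/4$.*

*Proof.* Let $H^t$ be the graph of unused edges after $t$ steps. Call $t$ good if $(y_0,\dots,y_t)$ is good. We consider the two ways in which a first bad time $t\le n$ can occur.

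*Only the norm condition fails.* Condition on $y_0$ and on the tree $\mathcal T$ of last edges. By Lemma A.2, as long as all $v_i\le K_i/4$, the tour is the urn walk on $K-\mathcal T$. Put $G^t=H^t-\mathcal T$. A step from $i$ draws $j$ from row $i$ of $P_{G^t}$, which we call $p$, and changes $P_{G^t}$ by
$$-\mathbf e_i(\mathbf e_j-p)^\top/(G_i^t-1).$$
We have $G_i^t-1\ge K_i/2$ and $p\le2P_K(i,\cdot)$. By Lemma A.3 and (2), except with probability $\zeta/8$, we have $\|P_{G^t}-P_{G^0}\|_\sigma\le1/(80h)$ throughout this period.

Row $y_0$ of $P_{H^t}-P_{G^t}$ is zero. Every other row $i$ is row $i$ of $\mathcal T-P_{G^t}$ divided by $H_i^t$. After conjugation by $\operatorname{diag}(\sigma)^{1/2}$, the part coming from $\mathcal T$ has entries at most $2\mathcal T_{ij}/\sqrt{K_iK_j}$. Its columns have disjoint supports and $\sum_i\mathcal T_{ij}\le K_j$, so its norm is at most $2/\sqrt d$. The other part is entrywise at most $4P_K/d$. Therefore
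$$\|P_{H^t}-P_K\|_\sigma\le\frac1{80h}+\frac{12}{\sqrt d}\le\frac1{40h}.$$

*The bound on $v_i$ fails.* Condition on the tour up to a good time $t$. By (3), a continuation $w$ of length $2L$ has probability $\operatorname{wt}_{H^t}(w)R_{y_0}(H^t-w)/R_{y_0}(H^t)$. By Lemma B.3 and (2), this is at most twice its probability under the ordinary walk on $H^t$.

For $0\le k\le n/L$, let $V_k$ be the number of departures from $i$ at times in $[(k+1)L,(k+2)L)$ if time $kL$ is good, and zero otherwise. Then $0\le V_k\le L$. By Lemma B.1, its mean given the tour up to time $kL$ is at most $11L\sigma_i$. So the conditional mean of $e^{V_k/L}$ is at most $e^{19\sigma_i}$. Treating even and odd $k$ separately and applying Cauchy–Schwarz,
$$\mathbb E\exp\Big(\sum_k\frac{V_k}{2L}\Big)\le\exp\big(10\sigma_i(n/L+1)\big).$$
If $v_i>\theta K_i$ at the first bad time, then $L+\sum_kV_k>\theta K_i$. Since $\theta m\ge40n$, Markov's inequality bounds this probability by $e^{11-\theta d/(4L)}$. By (2), this is at most $\zeta/(8S)$. A union bound over $i$ finishes the proof. ∎

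### B.2 Stability of the random segment

**Lemma B.5.** *Let $K,K'$ be regular cyclic count matrices of neighboring inputs. Let $\phi:[S]^{n+1}\to[0,2]$ satisfy $\phi(y)\le e^{\varepsilon_0}\phi(y')$ for all neighbors $y,y'$. Then*
$$\mathbb E_K\phi\le e^{\varepsilon/2}\,\mathbb E_{K'}\phi+\zeta.$$

*Proof.* Let $\Gamma_r$ be the set of sequences in $[S]^{n+1}$ within Hamming distance $4Lr$ of a sequence that is good for $K$. We pass from $K$ to $K'$ by adding two edges and then removing two. For each graph $G$ on the way and $0\le r\le4$, define
$$\Phi_G(r)=\sum_{w\in\Gamma_r}\operatorname{wt}_G(w)\,R_{z(w)}(G-w)\,\phi(w).$$
The sum is over labelled trails of length $n$ in $G$ whose state sequence lies in $\Gamma_r$, and $z(w)$ is the first state of $w$. One substitution changes a count matrix by at most 4 in $|\cdot|$. So $G-w$ is tame, and it remains tame after $10L$ further edge changes.

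Let $G$ and $G^+=G+e$ be consecutive graphs, where $e$ goes from $a$ to $b$. We claim that for $r\le3$,
$$\Phi_{G^+}(r)\le e^\kappa\,\Phi_G(r+1),\qquad\Phi_G(r)\le e^\kappa\,\Phi_{G^+}(r+1),\qquad\kappa=O(\theta L\varepsilon_0+L/d).\tag{4}$$

*An exact decomposition.* Put $F(w)=R_{z(w)}(G^+-w)\,\phi(w)$, and let $\Psi(r)=\sum_{w\in\Gamma_r}\operatorname{wt}_G(w)F(w)$, summed over trails of $G$. By Lemma B.3, $\Psi(r)=\Phi_G(r)e^{\pm O(L/d)}$. From the definition of the weights,
$$\operatorname{wt}_{G^+}(w)=\begin{cases}\operatorname{wt}_G(w)\Big(1-\dfrac{v_a(w)}{G_a+1}\Big),&e\notin w,\\[2mm]\dfrac{\operatorname{wt}_G(w\setminus e)}{G_a+1},&e\in w.\end{cases}$$
Let $A(r)$ be the contribution to $\Phi_{G^+}(r)$ of the trails that avoid $e$. Then
$$\Psi(r)=A(r)+B(r),\qquad\Phi_{G^+}(r)=A(r)+B^+(r),$$
where
$$B(r)=\frac1{G_a+1}\sum_{t=0}^{n-1}\ \sum_{\substack{w\in\Gamma_r\text{ in }G\\ \text{at }a\text{ at time }t}}\operatorname{wt}_G(w)F(w),$$
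$$B^+(r)=\frac1{G_a+1}\sum_{t=0}^{n-1}\ \sum_{\substack{w\in\Gamma_r\text{ in }G^+\\ \text{leaving by }e\text{ at time }t}}\operatorname{wt}_G(w\setminus e)F(w).$$

*Matching the two sums.* Fix $t$ and let $t'=\min\{t+4L,n\}$. Group the trails of both kinds by their outer part $U$, which lists the edges used before time $t$ and after time $t'$. If one trail with outer part $U$ lies in $\Gamma_r$, then all trails of both kinds with that outer part lie in $\Gamma_{r+1}$, and $G-U$ is tame.

Suppose $t'<n$. Then $U$ fixes the state $j$ at time $t'$. The trails of the first kind have total weight $\operatorname{wt}_G(U)$ times the probability that the urn walk on $G-U$ goes from $a$ to $j$ in $4L$ steps. For the second kind, the walk goes from $b$ to $j$ in $4L-1$ steps. By Lemma B.2, these totals agree up to a factor $e^{O(\varepsilon_0+L^2/d)}$. If $t'=n$, both totals equal $\operatorname{wt}_G(U)$.

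Within a group, $\phi$ varies by at most a factor $e^{4L\varepsilon_0}$. The determinant varies by at most $e^{O(L^2/d)}$: restore the edges of one window, remove those of the other, and apply Lemma B.3 to each edge. Since $L^2/d\le L\varepsilon_0$, we obtain
$$B^+(r)\le e^\eta B(r+1),\qquad B(r)\le e^\eta B^+(r+1),\qquad\eta=O(L\varepsilon_0)=O(1).$$

*Amplification.* On $\Gamma_4$ we have $v_a\le\theta K_a+16L\le2\theta(G_a+1)$, so $B(r)\le2\theta\Psi(r)$. Hence
$$\Phi_{G^+}(r)\le A(r+1)+e^\eta B(r+1)\le\big(1+2\theta(e^\eta-1)\big)\Psi(r+1),$$
$$\Phi_{G^+}(r+1)\ge A(r)+e^{-\eta}B(r)\ge(1-2\theta\eta)\Psi(r).$$
This proves (4).

*Normalization.* Applying (4) four times and using (3),
$$Z_K\,\mathbb E_K[\phi\mathbf 1_{\Gamma_0}]=\Phi_K(0)\le e^{4\kappa}\Phi_{K'}(4)\le e^{4\kappa}Z_{K'}\,\mathbb E_{K'}\phi.$$
Now exchange the roles of $K$ and $K'$ and take $\phi=1$. With Lemma B.4, this gives $(1-\zeta/4)Z_{K'}\le e^{4\kappa}Z_K$. Therefore
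$$(1-\zeta/4)\,\mathbb E_K[\phi\mathbf 1_{\Gamma_0}]\le e^{8\kappa}\,\mathbb E_{K'}\phi.$$
By Lemma B.4 and $\phi\le2$, the left side is at least $\mathbb E_K\phi-\zeta$. Finally $\kappa=O(c\varepsilon+\varepsilon/C)$, so $8\kappa\le\varepsilon/2$. ∎

### B.3 Privacy and utility

**Theorem B.6** (Complete privacy guarantee). *Under (1), Algorithm 1 is $(\varepsilon,\ \delta_0\varepsilon/\varepsilon_0+\zeta)$-DP.*

*Proof.* We first show that the score has sensitivity 1. For neighboring inputs, $|K-K'|\le4$ and $|K_i-K_i'|\le1$. If either matrix has a row sum below $d$, both scores are zero. Otherwise the contractions $A_K=(K_{ij}/\sqrt{K_iK_j})$ and $A_{K'}$ differ by at most $7/d$ in spectral norm: $4/d$ from the entries and $3/d$ from the normalization. Since $u(K)$ is the second singular value of $A_K^h$, we get $|u(K)-u(K')|\le7h/d$. Thus Step 1 is $\varepsilon/2$-DP.

If one of $K,K'$ is not regular, both scores are at most 1. Both runs then output $\bot$ with probability at least $1-\zeta/2$, which suffices.

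If both are regular, fix an event $V$ and put
$$\phi(y)=\Pr[\mathcal M(y)\in V]+\frac{\delta_0}{e^{\varepsilon_0}-1}.$$
This function satisfies the hypothesis of Lemma B.5. So Steps 2 and 3 meet the privacy inequality for $K,K'$ with parameter $\varepsilon/2$ and additive term
$$\frac{(e^{\varepsilon/2}-1)\delta_0}{e^{\varepsilon_0}-1}+\zeta\le\frac{\delta_0\varepsilon}{\varepsilon_0}+\zeta.$$
Composition with Step 1 completes the proof. ∎

**Theorem B.7** (Complete utility guarantee). *Assume (1), and let the input follow $P\in\mathcal C$ from any start. The output of Algorithm 1 is within total variation $\zeta+(n+L)/m$ of the output of $\mathcal M$ on a stationary trajectory of $P$.*

*Proof.* *The test passes.* By Lemma A.1(b), $\pi/2\le\sigma\le3\pi/2$ except with probability $\zeta/4$. Apply Lemma A.3 to the chain itself, with $Q=P$ and weight $1/(m\pi_i)$ on the first $\lfloor2m\pi_i\rfloor$ departures from $i$. Except with probability $\zeta/4$, the resulting sum has $\|\cdot\|_\pi$ at most $1/(128h)$. The closing transition adds at most $2/(m\pi_{\min})$. Rescaling the rows by $m\pi_i/K_i\le2$ gives $\|P_K-P\|_\pi\le1/(40h)$.

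By Lemma A.1(a), it follows that $\|P_K^h-\Pi_\pi\|_\pi\le\frac1{32}+e^{1/40}-1\le\frac1{16}$. So $P_K^h$ contracts $\operatorname{sd}_\pi$ by a factor 16. Since $\operatorname{sd}_\sigma^2/\operatorname{sd}_\pi^2\in[\frac12,\frac32]$, we get $u(K)\le\sqrt3/16<1/8$. Hence
$$s(K)\ge\frac d{56h}\ge1+\frac4\varepsilon\log\frac1\zeta,$$
and the noise causes rejection with probability at most $\zeta/2$. In total, the test fails with probability at most $\zeta$.

*The law of the segment.* Given $(x_0,K(x))$, all compatible inputs are equally likely. Give the closing transition a fixed label and label the other edges uniformly. The input becomes a uniform Euler tour among those that end with the fixed edge. Every tour is a rotation of exactly one such tour, by exactly one shift.

So, if Step 1 is skipped, $y$ has the law of $x$ rotated by an independent uniform $r\in\{0,\dots,m-1\}$. The segment wraps around with probability $n/m$. Otherwise it is a trajectory of $P$ started from the law of $x_r$. By Lemma A.1(a), the total variation distances of these laws from $\pi$ sum over $r$ to at most $L$. ∎

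**Remark B.8.** Suppose $\delta_0=0$ and there are $W$ possible outputs, including $\bot$. Take $\zeta=\beta\varepsilon/W$, and replace the output by a uniform one with probability $\beta$. The simulator is then purely $\varepsilon$-DP.

## C. Proofs of Section 3

### C.1 Proof of Theorem 2

Let $\ell=2^J$ be the least power of two with $\ell\ge\tau\big(1+2\log\frac8{\pi_{\min}\alpha}\big)$. By Lemma A.1(a), the rows of $P^\ell$ are within $\alpha/8$ of $\pi$. Rows of higher powers of a stochastic matrix are averages of rows of its $\ell$th power. It therefore suffices to show $\rho(\widehat P^t,P^t)\le\alpha/2$ for all $t\le\ell$.

In this subsection let $\Lambda=\log(2TS\ell/f)$. The concentration bounds below hold together with probability $1-f$ for suitable constants. We use three facts.

1. The successors of the visits to a state form a prefix of an i.i.d. sequence. So concentration bounds apply to them after a union bound over the prefix length.
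2. At the stated lengths, $T\ge2\ell$, and by Lemma A.1(b) each state occurs at least $T\pi_{\min}/4$ times among the first $T-\ell$ observations.
3. Adding noise $Z$ to a nonnegative vector $a$, taking positive parts and normalizing moves $a/\|a\|_1$ by at most $2\|Z\|_1/\|a\|_1$ in $\ell_1$. (A zero result is replaced by the uniform law.)

**The estimator that uses the order.** Dyadic lags also appear in mixing-time estimation (Hsu et al., 2019). For $t=1,2,4,\dots,\ell$, count the pairs $(x_s,x_{s+t})$ with $s<T-\ell$. Each of these $J+1$ matrices has $\ell_1$ sensitivity 4. Add $\operatorname{Lap}(4(J+1)/\varepsilon)$ noise to every entry, take positive parts, and normalize the rows to get $Q_t$. Output a stochastic matrix $\widehat P$ that minimizes $\max_t\rho(\widehat P^t,Q_t)$. This is $\varepsilon$-DP.

Each residue class of times modulo $t$ is a chain with kernel $P^t$. If class $r$ contributes $v_r$ pairs to row $i$, its counts deviate from $v_rP^t(i,\cdot)$ by $O(\sqrt{v_rS\Lambda})$ in $\ell_1$. Summing over $r$ by Cauchy–Schwarz and adding the noise,
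$$\rho(Q_t,P^t)\le\Delta:=O\Big(\sqrt{\frac{\ell S\Lambda}{T\pi_{\min}}}+\frac{JS\Lambda}{T\pi_{\min}\varepsilon}\Big).$$
So $\rho(\widehat P^t,P^t)\le2\Delta$ at the dyadic lags. For stochastic matrices, $\rho(AB,A'B')\le\rho(A,A')+\rho(B,B')$. By binary expansion, the error is at most $2(J+1)\Delta$ for all $t\le\ell$. This is at most $\alpha/2$ at the stated length.

**The count-based estimator.** GGU's estimator $\widehat P$ adds $\operatorname{Lap}(4/\varepsilon)$ noise to $K(x)$, takes positive parts and normalizes. Let $\bar P=P_{K(x)}$. By Fact 3 and subadditivity,
$$\rho(\widehat P^t,\bar P^t)=O\Big(\frac{\ell S\Lambda}{T\pi_{\min}\varepsilon}\Big)\qquad(t\le\ell).$$

For the sampling error we use the total-variance idea of Azar et al. (2013). For $g_0\in\{\pm1\}^S$, put $g_r=P^rg_0$ and $V_r=P(g_r^2)-g_{r+1}^2$. The variance of $g_r^2$ under a row of $P$ is at most four times that of $g_r$. So Bernstein's inequality gives, pointwise and for all $g_0$ and $r<\ell$,
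$$|(\bar P-P)g_r|,\ \ |(\bar P-P)g_r^2|\ \le\ \sqrt{uV_r}+u,\qquad u=O\Big(\frac{S\Lambda}{T\pi_{\min}}\Big).$$
Fix a state $i$ and $t\le\ell$, and let $W=\sum_{r<t}(\bar P^{t-1-r}V_r)(i)$. Telescoping and Cauchy–Schwarz give
$$|(\bar P^tg_0-g_t)(i)|=\Big|\sum_{r<t}\big(\bar P^{t-1-r}(\bar P-P)g_r\big)(i)\Big|\le\sqrt{utW}+ut.$$
Since $V_r=(\bar Pg_r^2-g_{r+1}^2)-(\bar P-P)g_r^2$, the same steps give $W\le1+\sqrt{utW}+ut$. If $u\ell\le1$, then $W\le4$, and so $\rho(\bar P^t,P^t)\le3\sqrt{u\ell}$. Both errors are at most $\alpha/4$ at the stated length. ∎

### C.2 Proof of Theorem 3

**The hard chains.** Take a set of labels split into two parts $I$ and $J$, a positive distribution $q$ on the labels, a matrix $B\in[-1,1]^{I\times J}$, and $\lambda=2/\tau\le1/2$. A state is a pair $(i,s)$ of a label and a sign.

With probability $1-\lambda$, the chain moves to $(i,-s)$. Otherwise it *refreshes*: it draws a label $j\sim q$ and a new sign. The new sign is uniform unless $(i,j)\in I\times J$, in which case it equals $-s$ with probability $(1+B_{ij})/2$. A *run* is the stretch between consecutive refreshes. We write $\tilde s_t=(-1)^ts_t$, which is constant on each run.

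The stationary law is $\pi(i,s)=q_i/2$. The kernel is $(1-\lambda)F+\lambda(\Pi_\pi+E)$, where $F$ reverses the sign and
$$(Eg)(i,s)=-s\,\mathbf 1_{i\in I}\sum_{j\in J}q_jB_{ij}\,\frac{g(j,+)-g(j,-)}2.$$
By Cauchy–Schwarz, $\|E\|_\pi\le\sqrt{q(I)q(J)}\le1/2$. So the kernel has norm at most $1-\lambda/2$ on mean-zero functions. It is therefore ergodic, with $\gamma_{ps}\ge\lambda/2=1/\tau$.

**Lemma C.1.** *Suppose $x'$ is obtained from $x$ by reversing the signs in one run. Then there are sequences $\bar x$ and $\bar x'$, within Hamming distance 3 of $x$ and $x'$ respectively, that have the same first state and the same counts.*

*Proof.* This is immediate for runs of at most two observations. Otherwise the run is $z_1Wz_{r-1}z_r$, with $W=z_2\cdots z_{r-2}$. Because the signs alternate, the run with reversed signs has the form $z_1'z_2'Wz_r'$. Fix any state $o$, and replace the two runs by $oWoo$ and $ooWo$. ∎

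**Reduction to one bit.** We use the coupling form of Assouad's method (Acharya et al., 2021). Let $S=2k+2$, $I=\{0\}$, $J=[k]$, $q_0=2\pi_{\min}$ and $q_j=(1-q_0)/k$. Since $\pi_{\min}\le1/S$, the resulting chains lie in $\mathcal C$, and $q_j\ge1/(2k)$. For $v\in\{\pm1\}^k$, let $P_v$ have $B_{0j}=av_j$, where $a=240\alpha\le1/2$.

Start at $(0,+)$. The sign at time $t$ is biased at a label $j\ge1$ only when there has been exactly one refresh. Thus
$$\Pr[\text{label }j,\ \tilde s_t=+]-\Pr[\text{label }j,\ \tilde s_t=-]=t\lambda(1-\lambda)^{t-1}q_jav_j.$$
At $t=\lfloor1/\lambda\rfloor$ we have $t\lambda(1-\lambda)^{t-1}\ge1/(2e)$. Writing $d_H$ for Hamming distance, we get
$$\rho_\infty(P_v,P_{v'})\ge\frac{a\,d_H(v,v')}{6k}.\tag{5}$$

Round the estimate to the nearest $P_{\hat v}$ in $\rho_\infty$. With probability $3/4$ we have $d_H(\hat v,v)\le k/20$, so $\mathbb E\,d_H(\hat v,v)\le0.3k$. By averaging, there are $v,v'$ that differ in a single coordinate $j$ and whose output laws have total variation at least $0.4$. The expected number of refreshes from label $0$ to label $j$ is
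$$\mu=T\lambda q_0q_j\le\frac{4T\pi_{\min}}{k\tau}.$$

**Sampling term.** Even if the refresh times are revealed, the KL divergence between the two trajectory laws is $\mu a\log\frac{1+a}{1-a}\le3\mu a^2$. Pinsker's inequality gives $\mu a^2=\Omega(1)$, so $T=\Omega(S\tau/(\pi_{\min}\alpha^2))$.

**Privacy terms.** Couple the two trajectories with the same first state, refresh times and labels. Let each refresh from $0$ to $j$ produce opposite signs with probability $a$, and let all other refreshes produce equal signs. This is a valid coupling, because a refresh out of $J$ draws a uniform sign. The trajectories then differ by reversing the signs in $\mu a$ runs on average. Each such run has expected length at most $1/\lambda$.

One substitution changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. So $0.4\le2\varepsilon\mu a/\lambda$, which gives $T=\Omega(S/(\pi_{\min}\alpha\varepsilon))$. For a count-based estimator, Lemma C.1 gives $0.4\le12\varepsilon\mu a$ instead, so $T=\Omega(S\tau/(\pi_{\min}\alpha\varepsilon))$. ∎

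**Remark C.2.** On this family, $\rho(P_v,P_{v'})=2\lambda aq_1\,d_H(v,v')$. One-step error $\alpha/\tau$ therefore recovers $v$ to within $k/20$, and the same lower bounds apply. Conversely, by (5), rounding an estimate with $\rho_\infty$-error $\alpha/48$ attains that one-step error. So the separation also holds for the loss $\rho$ on $\{P_v\}$.

## D. Proof of Theorem 4

Use the chains of Appendix C.2 with $|I|=|J|=k=S/4$, uniform $q$, and $B\in\{\pm1\}^{I\times J}$. The task is to output any triple $(i,j,B_{ij})$. Equivalently, it is to name a transition of positive probability from a state with label in $I$ to a state with label in $J$.

**Upper bound.** Let $T=\lceil200/\lambda\rceil$ and $w=\lfloor c_1/\lambda\rfloor$, where $c_1$ is a small universal constant. Replace each $s_t$ by $\tilde s_t$, and cut the trajectory into blocks of $w$ observations, discarding any remainder. In each block, select a state with probability proportional to $\exp(\varepsilon N/2)$, where $N$ is its number of occurrences in the block. This is the exponential mechanism (McSherry and Talwar, 2007) on disjoint blocks, so it is $\varepsilon$-DP. Find consecutive selections $(i,\tilde s),(j,\tilde s')$ with $(i,j)\in I\times J$, and output $(i,j,\tilde s\tilde s')$.

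With probability at least $0.98$, there are at least 100 refreshes and one of them goes from $I$ to $J$. Every run has more than $2w$ observations, except with probability $O(Tw\lambda^2+w\lambda)\le0.01$.

Suppose both events hold. Each block then meets at most two runs, so it selects a state that does not occur in it with probability at most $Se^{-\varepsilon w/4}$. There are $O(1)$ blocks, so for small $c$ no block does this, except with probability $0.01$.

In that case every run is selected, because it contains a whole block. Two consecutive selections come from the same run or from consecutive runs in the right order. So the required pair exists, and it satisfies $\tilde s\tilde s'=B_{ij}$.

**Lower bound.** Use a stationary start. Let $B^{ij}$ be $B$ with entry $(i,j)$ reversed. Couple the trajectories of $B$ and $B^{ij}$ as in Appendix C.2. They differ by reversing the signs in $D$ runs, where $D$ is the number of refreshes from $i$ to $j$.

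Any $r$ given refreshes all go from $i$ to $j$ with probability at most $(2k)^{-2r}$. Indeed, this is impossible if two of them are consecutive, and otherwise it involves $2r$ independent labels. Hence
$$\Pr[D\ge r]\le\mu^r/r!,\qquad\mu=T\lambda/(2k)^2.$$
Take $r=\lfloor1/(12\varepsilon)\rfloor$, and suppose that $\mu\le r/6$. Then $\Pr[D\ge r]\le2^{-r}\le1/(100k^2)$ for small $c$.

When $D<r$, Lemma C.1 lets us apply group privacy over at most $6r$ substitutions to a count-based algorithm. This costs a factor $e^{1/2}$ and an additive term $6re^{1/2}\delta\le1/(100k^2)$. Therefore
$$\Pr\nolimits_B[\text{output }(i,j,B_{ij})]\le e^{1/2}\,\Pr\nolimits_{B^{ij}}[\text{output }(i,j,B_{ij})]+\frac1{50k^2}.$$
Under $B^{ij}$, this output is wrong. Sum over $(i,j)$ and average over uniform $B$. The average success probability $p$ satisfies $p\le e^{1/2}(1-p)+0.02$, so $p<3/4$.

Success with probability $3/4$ therefore requires $\mu>r/6$, that is, $T=\Omega(S^2\tau/\varepsilon)$. ∎
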